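# Contextual Bandits with Latent Confounders: Rewards as Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

In the causal bandit model of Sen et al., each of $L$ observed contexts is a mixture of $m$ latent states, and the latent state and the choice among $K$ arms determine the reward distribution. For binary rewards they obtain regret $O(L\,\mathrm{poly}(m,\log K)\log T)$, while their lower bound is only $\Omega(Km\log T)$. We ask whether the factor $L$ is the price of hiding the confounder or of observing a single bit.

Allowing the reward to take $q$ values, we find a sharp threshold at $q=m$. Let $\Delta$ be the gap. If $q<m$, regret $\Omega(LK\log T/\Delta)$ is necessary on an open set of instances. If $q\ge m$, a policy that knows $m$ has asymptotic regret $O(K^2m\log T/\Delta)$ on almost every instance, however large $L$ is. This is tight, and it improves to $O(K\,\mathrm{poly}(m,\log K)\log T/\Delta)$ under the assumptions of Sen et al.

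When each arm's reward distribution determines the latent mixture with conditioning $\rho$, we give an efficient algorithm with leading term $O(Km\min\{K,\rho^{-2}\}\log T/\Delta)$, and a matching lower bound. For constant $\rho$, the confounder is asymptotically no more costly hidden than observed.

## 1 Introduction

In a stochastic bandit, the coefficient of $\log T$ in the regret measures the experimentation that can never stop. With $L$ unrelated contexts, $K$ arms and gap $\Delta$, this coefficient is of order $LK/\Delta$. Sen, Shanmugam, Kocaoglu, Dimakis and Shakkottai [1] assume that the context acts on a binary reward only through a latent confounder with $m$ values. Under separability and weak isometry conditions, they reduce the coefficient to $L\,\mathrm{poly}(m,\log K)/\Delta^2$. Every context must still be explored forever.

**Ratings Example:** Suppose users are mixtures of a few moods, and a user is repeatedly offered the genre that suits her best. These rounds cost no regret. If she answers with a click, they reveal one number. If she answers with a ten-point rating, they reveal a histogram, which may determine her whole mixture of moods. Her response to other genres could then be learned by experimenting on other users.

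**A Causal Perspective:** The model of [1] says that the whole reward distribution is a mixture over the confounder. Low rank of the mean reward matrix is only one consequence. In the language of causal inference, the reward is also a *proxy* for the confounder.

**Unknown Proxies:** The learner does not know how any mood rates any arm. Each arm therefore describes the users in its own unknown coordinate system, and relating two such systems requires suboptimal pulls. We determine how many are needed.

### 1.1 Main Contributions

**1. (A threshold in the number of reward values)** With $q\ge m$ values, the number of contexts generically drops out of the coefficient of $\log T$ (Theorem 1). With $q=m-1$ it does not, even if the reward distribution of every mood is known (Theorem 5).

**2. (Replacing $L$ by $K$)** Above the threshold, the assumptions of [1] give the coefficient $K\,\mathrm{poly}(m,\log K)/\Delta$ (Theorem 2).

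**3. (Bridge-Bandit algorithm)** Under a quantitative completeness condition, we give an efficient anytime algorithm with a finite-time bound (Theorem 3). Its leading term has the optimal order (Theorem 4).

The coefficients of $\log T$ for $L\ge Km$ are summarized below. Section 2 gives the parameter ranges.

| Assumptions | $q<m$ | $q\ge m$ |
|---|---|---|
| Generic instance | $\Theta(LK/\Delta)$ | $\Theta(K^2m/\Delta)$ |
| Also separability and weak isometry | $\Omega(L)$ | $O(K\,\mathrm{poly}(m,\log K)/\Delta)$ |
| $\rho$-complete rewards | impossible | $\Theta(Km\min\{K,\rho^{-2}\}/\Delta)$ |

### 1.2 Related Work

**Latent and Low-Rank Bandits:** The closest work is [1]. Gopalan et al. [2] study the same mixtures when the mood persists through a session. Clustered contexts are treated in [3–6], where Lu and Zhang [6] attain the minimax rate $\tilde O(\sqrt{m(L+K)T})$. Jedra et al. [7] treat low-rank means. The regret bounds in this line of work grow with $L$. To our knowledge, the effect of the reward alphabet has not been studied. Our results concern the logarithmic regime of [1] and do not improve minimax rates.

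**Free Exploration:** Optimal pulls can replace exploration when the features are known [8], or when an oracle supplies the linear relations between users [9]. We are given neither.

**Structured Bandits:** Graves and Lai [10] express the optimal coefficient as the value of a semi-infinite program. Guessing the best arms and then verifying the guess is also a known strategy [11, 12]. We use both ideas, and Lemma 6 is a constant-factor form of the first. Our contribution is to find the order of this value for latent confounders, and to attain it efficiently under completeness.

**Causality and Proxies:** Completeness and bridge functions come from proximal causal inference [13]. Our quantitative condition is, up to a constant, the observability condition of [14]. Transferring linear relations between units from one treatment to another is the principle of synthetic interventions [15].

## 2 Problem Statement and Main Results

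### 2.1 System Model

**Observed Contexts and Latent Confounders:** Contexts $S_t\in[L]$ are i.i.d., and each has probability at least a known $\beta>0$. In [1], $\beta=\Omega(1/L)$. Given $S_t=s$, a hidden mood $Z_t\in[m]$ is drawn afresh from row $A_s$ of a row-stochastic matrix $A$. The matrix is *separable* if $m$ of its rows, the anchors, form the identity.

**Rewards:** The learner sees $S_t$, pulls $k_t\in[K]$ and observes an outcome $y\in[q]$ with known reward $r_y\in[0,1]$. We assume $K,m,q\ge2$ and normalize $r_1=0$, $r_2=1$. In mood $z$, the outcome of arm $k$ has law $P_k(z)$, the $z$-th row of an $m\times q$ stochastic matrix $P_k$. Thus the law and mean of the pair $(s,k)$ are
$$X_{sk}=A_sP_k,\qquad U_{sk}=X_{sk}\,r .$$
We have $U=AW$, where $W$ has columns $W_k=P_kr$. The model of [1] is the case $q=2$.

**Regret:** A *model* is a tuple $(A,P_1,\dots,P_K)$, unknown to the learner. An *instance* is a model in which every context $s$ has a unique best arm $k^*(s)$. For a suboptimal pair $e=(s,l)$, put $\Delta_e=U_{s,k^*(s)}-U_{sl}$ and $\Delta=\min_e\Delta_e$. The regret is
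$$R(T)=\mathbb E\sum_{t\le T}\big(U_{S_t,k^*(S_t)}-U_{S_t,k_t}\big).$$

### 2.2 Notation

Laws are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\delta_y$ is a unit vector. We write $\mathrm{Ber}(v)=(1-v)\delta_1+v\delta_2$. The letters $c,C$ denote positive universal constants. "Open" and "almost every" refer to the product of simplices containing the rows of $A$ and of the $P_k$. As in [1],
$$\psi^1_m(M)=\inf\{\|uM\|/\|u\| : u\ne0,\ u\mathbf 1=0\}.$$

### 2.3 Main Results

**Definition 1.** The *class* of arm $k$ is $\mathcal C_k=\{s:k^*(s)=k\}$. An instance is *regular* if, whenever $|\mathcal C_k|>m$, the laws $\{X_{sk}:s\in\mathcal C_k\}$ span a space of dimension $m$.

**Theorem 1.** *There is a policy, given $m$, with $\limsup_T R(T)/\log T\le CLK/\Delta$ on every instance, and*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le \frac{CK\min\{L,Km\}}{\Delta}$$
*on every regular instance. If $q\ge m$, almost every instance is regular.*

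The policy is not told that the instance is regular. It also exploits the assumptions of [1] without being told of them.

**Theorem 2.** *Suppose the instance is regular, $A$ is separable, and $\psi_m^1(W_{:,J})\ge\sigma>0$ for some set $J$ of arms. Then the same policy satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le \frac{CKm^3|J|^2}{\sigma^2\Delta}.$$

The weak isometry condition of [1], called $\ell_1$-WStRIP there, supplies such a set $J$. The constants stated for their generative model are $|J|=\Theta(m\log K)$ and $\sigma=\Theta(\sqrt{\log K})$. These give $O(Km^5\log K/\Delta)$, compared with $O(Lm^5\log^2K/\Delta^2)$ in [1].

These two theorems are asymptotic, and we do not claim that their policy is efficient. A quantitative assumption removes both limitations.

**Definition 2.** A model is *$\rho$-complete* if $\|uP_k\|\ge\rho\|u\|$ for all $u\in\mathbb R^m$ and all $k$.

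**Theorem 3.** *Bridge-Bandit is given $\rho$, but not $m$, $\Delta$ or $T$. On every $\rho$-complete instance and for all $T\ge3$,*
$$R(T)\le \frac{CKm\min\{K,\rho^{-2}\}}{\Delta}\log T+\frac{1/\beta+K^2}{\Delta^2}\,\mathrm{poly}\Big(q,\frac1\rho,\log\frac K{\beta\Delta}\Big).$$
*Its computations take polynomial time.*

No assumption is made on $A$. For $\beta=\Omega(1/L)$, the contexts incur only a one-time cost, nearly linear in $L$.

### 2.4 Generative Models for $A$ and $P$

1. *Densities.* Let $q\ge m$, and draw the parameters from any joint density, possibly after fixing $m$ anchors. Almost surely each $P_k$ has rank $m$ and any $m$ rows of $A$ are linearly independent. The instance is then regular, which proves the last claim of Theorem 1.

2. *Two moods.* The best $\rho$ lies between $\psi/3$ and $\psi$, where $\psi=\min_k\psi^1_m(P_k)$. To see this, split off $(u\mathbf 1)\delta_1$ from $u$ and use $|u\mathbf 1|\le\|uP_k\|$. For $m=q=2$ we have $\psi=\min_k|W_{1k}-W_{2k}|$, so Theorem 3 applies within the Bernoulli model of [1].

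3. *Real-valued rewards.* Unbiased random rounding to a grid preserves the means and the mixture structure. If an arm's $m$ reward laws are linearly independent, then by weak convergence so are their roundings on a fine enough grid. The leading terms above have no explicit dependence on $q$.

### 2.5 Lower Bounds

A policy is *$\alpha$-consistent* on a family, for $\alpha\in(0,1)$, if $R(T)=O(T^\alpha)$ on each of its instances. Write $\underline R=\liminf_T R(T)/((1-\alpha)\log T)$.

**Theorem 4.** *Let $q\ge m\ge7$ and $L\ge Km$.*

*(a) Let $\Delta\le1/(200K^2)$ and $\rho\le1/50$. Consider the $\rho$-complete instances with at most $m$ moods. On one of them, with gap $\Delta$, every policy $\alpha$-consistent on this family has $\underline R\ge cKm\min\{K,\rho^{-2}\}/\Delta$.*

*(b) Let $\Delta\le1/(200K^2)$. On a nonempty open set of instances with gap in $[\Delta/2,2\Delta]$, every policy $\alpha$-consistent on all instances has $\underline R\ge cK^2m/\Delta$.*

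*(c) For all $\Delta\le1/8$ and $\rho\le1/2$, statement (a) holds with the bound $cKm/\Delta$, even if $A$ is known and the mood is observed.*

**Theorem 5.** *Let $q<m$.*

*(a) Let $\Delta\le1/100$. On a nonempty open set of instances with gap in $[\Delta/2,2\Delta]$, every policy $\alpha$-consistent on all instances has $\underline R\ge cLK/\Delta$.*

*(b) For almost every $P$ with no arm best in all moods, there are $c_P>0$ and a nonempty open set $O$ of mixtures, depending only on $P$, with the following property. If $A$ has $m$ anchors and its other rows lie in $O$, then $\Delta\ge c_P$, and every policy $\alpha$-consistent on the separable instances with this $P$ has $\underline R\ge c_P(L-m)$.*

## 3 Bridge-Bandit Algorithm

The algorithm makes attempts $i=1,2,\dots$ with trial gap $2^{-i}$. Section A.1 gives the precise version.

---

**Step 1 (Choose incumbents):** Describe every context by its outcome law under arm 1. Explore each arm on a few contexts whose laws span the others. Assign each context its apparent best arm, called its *incumbent*.

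**Step 2 (Estimate all laws):** Measure the incumbents' laws precisely, which is free if the incumbents are right. Use them to express every context through at most $Km$ representatives, and express these through at most $m$ contexts. Explore all arms on those $m$ contexts.

**Step 3 (Audit and exploit):** Compute an experimental design on the non-incumbent pairs. Alternate increasingly strict tests on the incumbents and the design, called *audits*, with increasingly long periods of exploitation. If an audit fails, begin the next attempt.

---

Only Step 3 contributes to the leading term. It rests on the fact that, for each target arm $j$, every arm $k$ has a bounded *bridge function* $h_k$ with $X_{sk}h_k=U_{sj}$ for all $s$. The identities $X_{sk}h_k=X_{sl}h_l$ are linear in the unknown functions and have rank at most $Km$, whatever $L$ is. A design in this dimension therefore tests all contexts at once.

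## 4 Conclusion

Once the reward has as many values as the confounder, the exploration that must continue forever is generically independent of the number of contexts. With one value fewer, it can be as large as in an unstructured bandit. We leave open the optimal power of $m$ in Theorem 2, and whether the additive $K^2$ in Theorem 3 is needed.

## A Appendix

### A.1 Algorithmic Details

We use two published facts.

**Optimal design [16, 17].** For finitely many vectors $v_e\in\mathbb R^d$, there is a probability vector $\pi$ such that
$$\langle v_f,\theta\rangle^2\le d\sum_e\pi_e\langle v_e,\theta\rangle^2\qquad\text{for all } f,\theta.\tag{1}$$
With $2d$ in place of $d$, such a $\pi$ with support size $O(d\log 2d)$ can be computed in polynomial time.

**Barycentric spanners [18].** A finite spanning subset of $\mathbb R^q$ contains a basis in which all its elements have coordinates in $[-1,1]$. A basis with coordinates in $[-2,2]$ can be computed in polynomial time.

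The routine $\mathrm{Span}$ takes empirical laws $\hat x_s$ and an accuracy $\eta$. It appends the $q$ vectors $3q\eta\,\delta_y$ and computes a basis of the second kind. It returns the set $B$ of contexts in the basis and the coordinates $c_{sb}$ for $b\in B$.

**Parameters.** Let $C_0$ be a large universal constant. Attempt $i$ starts afresh, with $g=2^{-i}$ and
$$H_i=\frac{2^iLKq}{\beta\rho},\quad \zeta_i=H_i^{-C_0},\quad \varepsilon=\frac{\rho^2g}{100\sqrt{Kq}},\quad \eta_1=\frac{\rho g}{100q^2},\quad \eta_2=\frac{\rho\varepsilon}{40q^3}.$$

**Sampling.** To *measure* a pair at accuracy $\eta$ is to form its empirical law $\hat X$ from
$$n(\eta)=\lceil2\eta^{-2}(q+\log(1/\zeta_i))\rceil$$
fresh pulls. Pulls are requested in batches. An arriving context serves one of its outstanding requests if it has any. Otherwise it plays its incumbent, or arm 1 if it has none.

**Algorithm 1 (Bridge-Bandit), attempt $i$.**

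*Step 1, at accuracy $\eta_1$.*

- (a) Measure $(s,1)$ for all $s$. For $k=1,\dots,K$, apply $\mathrm{Span}$ to the contexts outside $B_1\cup\dots\cup B_{k-1}$, obtaining $B_k$ and $c^k$.
- (b) Measure $(b,k)$ for all $k$ and $b\in B_k$. For $s\notin\bigcup_kB_k$, estimate $U_{sk}$ by $\sum_{b\in B_k}c^k_{sb}\hat X_{bk}r$.
- (c) For $s\in\bigcup_kB_k$, measure all arms and use the empirical means.

As soon as a context has all $K$ estimates, check whether the largest exceeds the others by at least $2g$. If so, that arm becomes its incumbent $\tilde k(s)$. If not, end the attempt.

*Step 2, at accuracy $\eta_2$.*

- (a) Measure all pairs $(s,\tilde k(s))$. Apply $\mathrm{Span}$ to each group of contexts with a common incumbent. Let $\mathcal R$ be the union of the returned sets, and $c'$ the coordinates.
- (b) Measure $(a,1)$ for $a\in\mathcal R$. Apply $\mathrm{Span}$, obtaining $B$ and $c''$.
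- (c) Measure all arms on $B$. Put $c_s=\sum_ac'_{sa}c''_a\in\mathbb R^B$ and $\tilde X_{sl}=\sum_{b\in B}c_{sb}\hat X_{bl}$.

For each non-incumbent pair $e=(s,l)$, let $g_e=(\tilde X_{s,\tilde k(s)}-\tilde X_{sl})r$. End the attempt if some $g_e<g$.

*Step 3.* Define features $\phi_e\in\mathbb R^d$ and a number $\kappa$ by
$$\begin{aligned}
&\phi_{(s,l)}=(\delta_{\tilde k(s)}-\delta_l)\otimes c_s, && d=K|B|, &&\kappa=\rho, &&\text{if }\rho^{-2}\le K,\\
&\phi_{(s,l)}=\delta_{\tilde k(s)}\otimes\delta_l\otimes c_s, && d=K^2|B|, &&\kappa=1, &&\text{otherwise.}
\end{aligned}$$
Compute a design $\pi$, with factor $2d$, for the vectors $\phi_e/g_e$. Put $w_e=8d\pi_e/(\kappa g_e)^2$. Then, for $\ell=1,2,\dots$:

- *Audit.* Pull each incumbent pair $\lceil2^{\ell+1}/\varepsilon^2\rceil+\ell\,n(\varepsilon)$ times. Pull each pair with $w_e>0$ exactly $\lceil2^\ell w_e\rceil+\ell\,n(\varepsilon)$ times. End the attempt if one of these empirical laws is farther than $2\varepsilon$ from its value in $\tilde X$.
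- *Exploit.* Play the incumbents for $\lceil\exp(2^{\ell-1})\rceil$ rounds.

The variant used for Theorems 1 and 2 needs one definition. For a model with laws $X'$, write
$$t_s=\|X'_{s,\tilde k(s)}-\tilde X_{s,\tilde k(s)}\|,\qquad t_e=\|X'_e-\tilde X_e\|.$$

**Definition 3.** Weights $w\ge0$ are *sound* for a model if at least one of the following holds: every incumbent is the unique best arm of its context; some $t_s>3\varepsilon$; or $\sum_ew_e(t_e-2\varepsilon)_+^2\ge2$.

**Algorithm 2.** Here $\rho\in(0,1]$ is only a precision parameter. We change Algorithm 1 in three places.

- In Step 1, skip (a) and (b), and apply (c) to all contexts.
- In Step 2, obtain $\tilde X$ by measuring every pair at accuracy $\varepsilon$.
- In Step 3, choose $w$ to minimize $\sum_ew_eg_e$ among weights sound for every $m$-mood model.

The minimum exists. The feasible set is closed, and it contains $w_e=8/g_e^2$: if $e=(s,l)$ is at least as good as the incumbent and $t_s\le3\varepsilon$, then $t_e-2\varepsilon\ge g_e-5\varepsilon\ge g_e/2$. In particular, the minimizer has $\sum_ew_e\le8LK/g^2$.

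### A.2 Bridge Functions and Noisy Spanners

**Lemma 1.** *In a $\rho$-complete model, the following hold for all arms $k,j$.*

*(a) For all coefficients $a_s$, we have $\|\sum_sa_sX_{sj}\|\le\rho^{-1}\|\sum_sa_sX_{sk}\|$.*

*(b) There is $h_{k\to j}\in\mathbb R^q$ with $\|h_{k\to j}\|_\infty\le1/\rho$ and $X_{sk}h_{k\to j}=U_{sj}$ for all $s$. We may take $h_{j\to j}=r$.*

*Proof.* For (a), put $u=\sum_sa_sA_s$ and use $\|uP_j\|\le\|u\|\le\|uP_k\|/\rho$. For (b), the functional $uP_k\mapsto uW_j$ is well defined on the row space of $P_k$ and has norm at most $1/\rho$. Extend it to $\mathbb R^q$ by the Hahn–Banach theorem. ∎

**Lemma 2.** *Suppose $\|\hat x_s-x_s\|\le\eta$ for all $s$, and the $x_s$ span at most $m$ dimensions. Then $\mathrm{Span}$ returns $|B|\le m$ and $\|x_s-\sum_bc_{sb}x_b\|\le9q^2\eta$.*

*Proof.* Dropping the appended vectors from the expansion of $\hat x_s$ costs at most $6q^2\eta$. Replacing $\hat x$ by $x$ costs at most $(1+2q)\eta$.

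If $|B|>m$, then $\sum_bu_bx_b=0$ for some $u$ with $\|u\|_\infty=1$. Hence $v=\sum_bu_b\hat x_b$ has $\|v\|\le q\eta$. So $v$ is a combination of the appended vectors with total absolute weight at most $1/3$, and its coordinates in the basis are at most $2/3$ in absolute value. This contradicts $\|u\|_\infty=1$. ∎

Draw in advance an independent sequence of outcomes for every pair in every batch. These sequences are independent of the context arrivals, and they determine the batches of each attempt. The arrivals determine only the timing, including where Step 1(c) is cut short.

Call an attempt *good* if all its measurements meet their accuracy and all its audit laws are within $\varepsilon$ of the truth. Hoeffding's inequality and a union bound over sign vectors give, for $n$ pulls,
$$\Pr(\|\hat X-X\|>\eta)\le2^qe^{-n\eta^2/2}.$$
Each pair is measured at most six times, and its $\ell$-th audit law is inaccurate with probability at most $\zeta_i^\ell$. Therefore
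$$\Pr(\text{attempt } i\text{ is not good})\le8LK\zeta_i.\tag{2}$$

From now on, Algorithm 1 is run on a $\rho$-complete instance and Algorithm 2 on an arbitrary instance.

**Lemma 3.** *In a good attempt, every incumbent is optimal, and Step 1 succeeds if $3g\le\Delta$. If Step 1 succeeds, then $\tilde X$ is within $\varepsilon$ of $X$ on every pair, $\Delta_e/2\le g_e\le2\Delta_e$, and the attempt never ends.*

*Proof.* By Lemmas 1(a) and 2, the estimates in Step 1 have error at most $9q^2\eta_1/\rho+2q\eta_1\le g/8$. So an incumbent is best by at least $7g/4$, and a true gap of $3g$ passes the check.

In Step 2 of Algorithm 1, the same lemmas applied twice bound the error by
$$9q^2\eta_2/\rho+2q\cdot9q^2\eta_2/\rho+4q^2\eta_2\le\varepsilon.$$
For Algorithm 2, the bounds $g/8$ and $\varepsilon$ are immediate. Hence $|g_e-\Delta_e|\le2\varepsilon\le g/50$, so $g_e\ge g$. Every audit passes by the triangle inequality. ∎

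### A.3 Soundness of the Audit

The next lemma holds whether or not the attempt is good.

**Lemma 4.** *The weights are sound for the true instance. Consequently, conditionally on Steps 1–2, if some incumbent is wrong then audit $\ell$ passes with probability at most $\exp(-2^\ell)$.*

*Proof.* Algorithm 2 is sound by construction. For Algorithm 1, suppose all $t_s\le3\varepsilon$, and some non-incumbent pair $f=(s_0,j)$ is at least as good as the incumbent of $s_0$. We construct $\theta$ from the bridge functions of the true instance. Below, $e=(s,l)$ and $k=\tilde k(s)$.

If $\kappa=\rho$, put $\theta_{l,b}=\hat X_{bl}h_{l\to j}$. Then
$$\langle\phi_e,\theta\rangle=\tilde X_{sk}h_{k\to j}-\tilde X_{sl}h_{l\to j}.$$
If $\kappa=1$, put $\theta_{k,l,b}=\hat X_{bk}h_{k\to l}-\hat X_{bl}r$. Then
$$\langle\phi_e,\theta\rangle=\tilde X_{sk}h_{k\to l}-\tilde X_{sl}r.$$
Both expressions vanish when $\tilde X$ is replaced by $X$. Since $\kappa\ge\rho$,
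$$|\langle\phi_e,\theta\rangle|\le \frac{t_s}\rho+\frac{t_e}\kappa\le\frac{5\varepsilon}\rho+\frac{(t_e-2\varepsilon)_+}\kappa.\tag{3}$$
At $e=f$ the subtracted term is $\tilde X_fr$ in both cases. Also $U_f\ge U_{s_0,\tilde k(s_0)}\ge\tilde X_fr+g_f-3\varepsilon$. Hence
$$\langle\phi_f,\theta\rangle\ge U_f-3\varepsilon/\rho-\tilde X_fr\ge g_f-6\varepsilon/\rho\ge0.9\,g_f.$$

By the design property, $\langle\phi_e,\theta\rangle/g_e$ has $L^2(\pi)$ norm at least $0.9/\sqrt{2d}\ge0.6/\sqrt d$. We always have $|B|\le q$, so $d\le Kq/\rho^2$ and $5\varepsilon/(\rho g_e)\le0.05/\sqrt d$. By (3), $(t_e-2\varepsilon)_+/(\kappa g_e)$ has $L^2(\pi)$ norm at least $1/(2\sqrt d)$. This says that $\sum_ew_e(t_e-2\varepsilon)_+^2\ge2$.

For the second claim, consider a pair whose true law is at distance $t$ from its value in $\tilde X$. Apply Hoeffding's inequality to the sign vector of $X-\tilde X$. With $n$ pulls, the pair passes with probability at most $\exp(-n(t-2\varepsilon)_+^2/2)$. Multiplying over the pairs gives the claim. ∎

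### A.4 Putting It Together: Online Analysis

Let $i_0$ be the least $i$ with $3\cdot2^{-i}\le\Delta$, and let $N$ be the value of $n(\varepsilon)$ in attempt $i_0$. Let $\Phi_i$ be the expected regret of Steps 1–2 of attempt $i$, counted on the event that the attempt is good.

**Lemma 5.** *Suppose that in every good attempt reaching Step 3, $\sum_ew_e\Delta_e\le\Gamma$ and $w$ has at most $D$ nonzero entries, where $D\ge1$. Then for $T\ge3$,*
$$R(T)\le C(\Gamma+1)\log T+\sum_{i\le i_0}\Phi_i+CDN\log^2(2DN).$$

*Proof.* Audit $\ell$ can start by time $T$ only if $2^\ell\le4\log T$, because of the preceding exploitation period.

*Exploitation.* These periods cost regret only if an incumbent is wrong, which in attempt $i$ has probability at most $8LK\zeta_i$. By Lemma 4, their expected total length is then at most $\sum_\ell e^{-2^\ell}\lceil e^{2^{\ell-1}}\rceil\le2$. The sum over $i$ is $O(1)$.

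*Attempts that are not good, or that directly follow one that is not.* By (2), attempt $i$ is of this kind with probability at most $16LK\zeta_{i-1}$. Its batches that can start by time $T$ request at most $H_i^{C_1}\log(1/\zeta_i)\log T$ pulls, where $C_1$ is universal and independent of $C_0$. Conditionally on the outcome sequences, each request takes at most $1/\beta$ rounds in expectation. Since $H_i\le H_{i-1}^2$, a large enough $C_0$ makes the expected cost at most $2^{-i}\log T$.

*The remaining attempts.* By Lemma 3, they have $i\le i_0$, and at most one of them reaches Step 3. Its audit $\ell$ costs at most $2^\ell\Gamma+D(1+\ell N)$. Sum over $2^\ell\le4\log T$, and use $a\ell^2\le2^\ell+Ca\log^2(2a)$ for $a\ge1$. ∎

**Proof of Theorem 3.** In a good attempt $|B|\le m$ and $g_e\ge\Delta_e/2$, so
$$\sum_ew_e\Delta_e\le\frac{32d}{\kappa^2\Delta}\le\frac{32Km\min\{K,\rho^{-2}\}}\Delta.$$
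We next bound $\Phi_i$.

- All contexts appear within $(1+\log L)/\beta$ rounds in expectation. So Steps 1(a) and 1(b) each cost at most $n(\eta_1)(1+\log L)/\beta$.
- After that, only requested pulls can be suboptimal. Step 1(c) costs at most $K^2m\,n(\eta_1)$.
- Step 2(a) is free, and Steps 2(b) and 2(c) each cost at most $Km\,n(\eta_2)$.

Finally, $m\le q$, $L\le1/\beta$, $2^{i_0}\le6/\Delta$, and $D=O(d\log2d)$ with $d\le Kq/\rho^2$. Substituting into Lemma 5 gives the bound. The only nontrivial computations are spanners and designs. ∎

### A.5 Regular Instances

The policy of Theorems 1 and 2 runs Algorithm 2 afresh for $j=1,2,\dots$. Run $j$ uses $\rho=1/j$ and lasts $2^{2^j}$ rounds.

Fix an instance. An *alternative* is an $m$-mood model $(A',P')$ that has the same law on every optimal pair, and satisfies $U'_f-U_f\ge\Delta_f$ for some suboptimal pair $f$. A *certificate* is a vector $v\ge0$ on the suboptimal pairs such that $\sum_ev_e\|X'_e-X_e\|^2\ge1$ for every alternative.

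**Lemma 6.** *For every certificate $v$, the policy has $\limsup_TR(T)/\log T\le C(1+\sum_ev_e\Delta_e)$.*

*Proof.* The set of models is compact. Hence there is $\varepsilon_0>0$ such that $\sum_ev_e\|X_e'-X_e\|^2\ge9/16$ whenever $X'$ is within $\varepsilon_0$ of $X$ on the optimal pairs and some $k^*(s)$ is not uniquely best under $X'$. Otherwise a limit of counterexamples would be an alternative violating the certificate.

For all large $j$, every attempt of run $j$ has $4\varepsilon\le\varepsilon_0$ and $3\varepsilon(\sum_ev_e)^{1/2}\le1/4$. In a good attempt,
$$(t_e-2\varepsilon)_+\ge\|X'_e-X_e\|-3\varepsilon.$$
If the first two cases of Definition 3 fail, the triangle inequality in $L^2(v)$ gives $\sum_ev_e(t_e-2\varepsilon)_+^2\ge1/4$. So $8v$ is sound for every model. By Lemma 3 and the minimality of $w$, we may take $\Gamma=32\sum_ev_e\Delta_e$ and $D=LK$ in Lemma 5.

For the fixed instance, the additive terms of Lemma 5 are polynomial in $j$. The runs begun by time $T$ have $j=O(\log\log T)$, and the logarithms of their lengths sum to at most $4\log T$. The finitely many early runs cost a constant. ∎

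**Proof of Theorem 1.** Let the instance be regular. We claim there are sets $B_k\subseteq\mathcal C_k$ with $|B_k|\le m$, and fixed coefficients $|c_{sb}|\le1$, such that the instance and all its alternatives satisfy
$$A'_s=\sum_{b\in B_k}c_{sb}A'_b\qquad(s\in\mathcal C_k).\tag{4}$$
If $|\mathcal C_k|\le m$, take $B_k=\mathcal C_k$. Otherwise take a barycentric spanner of $\{X_{sk}:s\in\mathcal C_k\}$. An alternative has the same laws on these pairs, and they span $m$ dimensions, so $P'_k$ has rank $m$. Then $(A'_s-\sum_bc_{sb}A'_b)P'_k=0$ implies (4).

By (4), the matrix $E=U'-U$ lies in a fixed linear space of dimension $d\le K\sum_k|B_k|\le K\min\{L,Km\}$. Apply (1) to the functionals $E\mapsto E_e/\Delta_e$. Every alternative has $E_f/\Delta_f\ge1$ for some $f$, and $|E_e|\le\|X'_e-X_e\|$. So $v_e=d\pi_e/\Delta_e^2$ is a certificate, and $\sum_ev_e\Delta_e\le d/\Delta$.

For an arbitrary instance, use $B_k=\mathcal C_k$ and $d\le LK$. Lemma 6 gives both bounds. ∎

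**Proof of Theorem 2.** Let $I$ be the anchors, so that $U_{I,:}=W$. Put $M=4m|J|/\sigma$ and $\tau=\sqrt\Delta/M$. For an alternative, $E=U'-U$ vanishes on the optimal pairs. Weight $\tau^{-2}$ on each suboptimal pair in an anchor row handles all alternatives with $|E_{il}|>\tau$ for some $i\in I$ and some $l$.

Consider any other alternative. Then $\psi_m^1(U'_{I,J})\ge\sigma-|J|\tau\ge\sigma/2$. A left null vector of the stochastic matrix $A'_I$ sums to zero and annihilates $U'_{I,J}$, so $A'_I$ is invertible.

Let $x_s=A'_s(A'_I)^{-1}-A_s$. This vector sums to zero, and $x_s=\sum_bc_{sb}x_b$ by (4). From $U'_{s,:}=(A_s+x_s)U'_{I,:}$ we get
$$E_{sl}=\underbrace{A_sE_{I,l}+x_sW_l}_{F_{sl}}+\underbrace{x_sE_{I,l}}_{Q_{sl}}.$$
The matrix $F$ is a fixed linear function of $E_{I,:}$ and the vectors $x_b$, $b\in\bigcup_kB_k$. It therefore lies in a fixed space of dimension $d\le2Km^2$. Let $\pi$ satisfy (1) for the functionals $F\mapsto F_e/\Delta_e$, and let $\pi(k)$ be its mass on the rows in $\mathcal C_k$.

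To bound $Q$, use $x_bU'_{I,J}=E_{b,J}-A_bE_{I,J}$. For $s\in\mathcal C_k$,
$$\|x_s\|\le\frac2\sigma\sum_{b\in B_k}\sum_{j\in J}\Big(|E_{bj}|+\sum_{i\in I}A_{bi}|E_{ij}|\Big)=M\sum_e\omega_k(e)|E_e|,$$
where $\omega_k\ge0$ is supported on suboptimal pairs, has total mass at most one, and does not depend on the alternative. Since $|Q_{sl}|\le\tau\|x_s\|$, Cauchy–Schwarz gives, for every suboptimal $e$ with its row in $\mathcal C_k$,
$$Q_e^2/\Delta_e^2\le G_k:=\Delta^{-1}\sum_{e'}\omega_k(e')E_{e'}^2.$$

Choose $f$ with $E_f\ge\Delta_f$. By (1) and the triangle inequality,
$$1\le\sqrt d\,\|E_e/\Delta_e\|_{L^2(\pi)}+\sqrt d\,\|Q_e/\Delta_e\|_{L^2(\pi)}+|Q_f|/\Delta_f.$$
Squaring gives
$$1\le3d\sum_e\pi_eE_e^2/\Delta_e^2+3\sum_k(d\pi(k)+1)G_k.$$
The coefficients of $E_e^2$ here, together with the anchor weights, form a certificate $v$. Since $\Delta\le\Delta_e\le1$,
$$\sum_ev_e\Delta_e\le\frac{3d+3(d+K)+KmM^2}\Delta.$$
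Finally $\sigma\le|J|$, so $M\ge4m$ and the last term dominates up to a constant. Apply Lemma 6. ∎

### A.6 Lower Bounds for $\alpha$-consistent Policies

We use the standard change-of-measure argument in an averaged form.

**Lemma 7.** *Fix an instance and a finite family of its alternatives, each with unique best arms. Suppose that for every suboptimal $e$, the average of $\mathrm{KL}(X_e,X'_e)$ over the family is at most $\chi$. Then every policy that is $\alpha$-consistent on the instance and the family has $\underline R\ge\Delta/\chi$.*

*Proof.* Fix an alternative and a context $s$ whose best arm changes. Consider the event that $(s,k^*(s))$ is pulled fewer than $\beta T/4$ times. Context $s$ appears at least $\beta T/2$ times, except with exponentially small probability. By Markov's inequality, the event has probability $O(T^{\alpha-1})$ under the instance, and so does its complement under the alternative.

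Let $N_e(T)$ count the pulls of $e$. The Bretagnolle–Huber inequality $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ and the chain rule [19, Theorem 14.2 and Lemma 15.1] give
$$\sum_e\mathbb E N_e(T)\,\mathrm{KL}(X_e,X'_e)\ge(1-\alpha)\log T-O(1).$$
Only suboptimal pairs contribute. Average over the family. ∎

We bound divergences by $\mathrm{KL}(X,X')\le\sum_y(X_y-X'_y)^2/X'_y$.

**Proof of Theorem 4(a).** Put $\gamma=10\rho\le1/5$, $p=\lfloor(m-5)/2\rfloor$ and $K_0=\lfloor K/2\rfloor$.

*Moods.* Use three position moods, $p$ type moods $i$, and a twin $i'$ of each type mood. Give each of these $2p+3\le q-2$ moods its own outcome $y_z\notin\{1,2\}$. Let $\lambda_z=\delta_{y_z}$ for the position moods, and
$$\lambda_i=\tfrac12(\delta_{y_i}+\delta_{y_{i'}}),\qquad \lambda_{i'}=\lambda_i+\gamma(\delta_{y_{i'}}-\delta_{y_i}).$$
Set
$$P_l(z)=\tfrac14\mathrm{Unif}[q]+\tfrac14\lambda_z+\tfrac12\mathrm{Ber}(V_{zl}).$$

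This is $\rho$-complete for every $V$. Indeed, restricting $uP_l$ to the outcomes $y_z$ and using $|u\mathbf 1|\le\|uP_l\|$ gives $\|\sum_zu_z\lambda_z\|\le5\|uP_l\|$. Each $\delta_{y_z}$ is a combination of the $\lambda$'s with total absolute weight at most $2/\gamma$. Hence $\|u\|\le(10/\gamma)\|uP_l\|$.

*Contexts and means.* For $k\le K_0$ and each type $i$, context $(k,i)$ has weight $1/2$ on mood $i$. On the position moods it has weights $\frac12((1-x)^2,\,2x(1-x),\,x^2)$, where $x=k/K_0$. All remaining contexts are concentrated on the third position mood.

Let $V_{zl}=1/2$, except that for $l\le K_0$ the three position moods have
$$V_{\cdot l}=\tfrac12+4\Delta-4\Delta K_0^2\big(a^2,\,-a(1-a),\,(1-a)^2\big),\qquad a=l/K_0.$$
These values lie within $1/100$ of $1/2$. Up to a term independent of $l$, the mean of arm $l$ at $(k,i)$ is $\Delta(1-(k-l)^2)$ for $l\le K_0$, and zero otherwise. So arm $k$ is best there, with gap $\Delta$. The remaining contexts have best arm $K_0$, with gap $2\Delta$.

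*Alternatives.* Fix $k\le K_0$, a type $i$ and an arm $j>K_0$. Let $\mu=32\Delta\le1/25$. Let $G$ be the identity matrix with row $i$ replaced by $(1-\mu)\delta_i+\mu\delta_{i'}$. Make three changes:
$$A'_s=A_sG\ \ (s\in\mathcal C_k),\qquad P'_k=G^{-1}P_k,\qquad P'_j(i')=P_j(i')+\tfrac14(\delta_2-\delta_1).\tag{5}$$
The first two changes cancel on $\mathcal C_k$, and $j$ is never optimal. So every optimal pair keeps its law. All rows of $P'$ are strictly positive probability vectors. Completeness is preserved, because $\|uG^{-1}\|\ge\|u\|$ and the third change only alters $V$.

Write $\xi=\frac\gamma4(\delta_{y_{i'}}-\delta_{y_i})$. The laws change only as follows.

- At $(k,i)$, each arm $l\ne k$ changes by $\mu\xi/2$. Arm $j$ changes further by $4\Delta(\delta_2-\delta_1)$.
- At $(k',i)$ with $k'\ne k$, arm $k$ changes by $-\mu\xi/(2(1-\mu))$.

The multiples of $\xi$ move means by less than $\Delta$. So $j$ becomes uniquely best at $(k,i)$, and all other contexts keep their unique best arms. Every changed coordinate has mass at least $1/20$. The divergence is therefore at most $C\Delta^2$ on $((k,i),j)$, and at most $C\gamma^2\Delta^2$ on each other changed pair.

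There are $K_0p(K-K_0)$ alternatives. The pair $((k,i),l)$ is changed only by those indexed $(k,i,\cdot)$ or $(l,i,\cdot)$, and at most one of them causes the larger divergence. Lemma 7 applies with
$$\chi=C\Delta^2(\gamma^2+1/K)/(K_0p).$$
Since $K_0p\ge cKm$, this gives the bound. ∎

**Proof of Theorem 4(b).** Take the instance above with $\rho=\min\{1/50,K^{-1/2}\}$. Pad it to $m$ moods, using moods with zero weight and uniform laws.

Apply (5) to any nearby instance. The result is a valid model, because all entries of $P$ and $P'$ are positive, and it preserves the laws of the optimal pairs exactly. Gaps and divergences are continuous in the instance. So Lemma 7 applies with $2\chi$ throughout a neighborhood. ∎

**Proof of Theorem 4(c).** This is the argument of [1], with mood labels added. Use $m-2$ moods, each with its own outcome $y_z\notin\{1,2\}$. Let every context be concentrated on one mood, with every mood occurring. Then knowing $A$ reveals the mood.

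Set $P_l(z)=\frac12\delta_{y_z}+\frac12\mathrm{Ber}(V_{zl})$, which is $\frac12$-complete. Take $V_{z1}=1/2$, and $V_{zl}=1/2-2\Delta$ for $l\ge2$. Each alternative raises one $V_{zl}$ with $l\ge2$ to $1/2+2\Delta$. Lemma 7 applies with $\chi=C\Delta^2/((m-2)(K-1))$. ∎

**Proof of Theorem 5(a).** For $z\le q$, let
$$P_1(z)=\tfrac14\mathrm{Unif}[q]+\tfrac14\mathrm{Ber}(\tfrac12)+\tfrac12\delta_z.$$
These $q$ rows are linearly independent. For $z>q$, let $P_1(z)=P_1(1)$. For $l\ge2$, let $P_l(z)=P_1(z)+\Delta(\delta_1-\delta_2)$. Every context puts weight $1/2$ on mood 1 and spreads the rest uniformly over moods $1,\dots,q$. Arm 1 is best everywhere, with gap $\Delta$.

For every nearby instance, there is a unique $u$ supported on $[q]\cup\{m\}$ with $u_m=1$ and $uP_1=0$. It sums to zero, varies continuously, and equals $\delta_m-\delta_1$ at the original instance. For each context $s$ and arm $j\ge2$, put
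$$A'_s=A_s+u/4,\qquad P'_j(m)=P_j(m)+8\Delta(\delta_2-\delta_1).$$
This is a valid model and preserves all laws of arm 1.

At the original instance only $X_{sj}$ changes, by $2\Delta(\delta_2-\delta_1)$, and $j$ becomes uniquely best at $s$. So Lemma 7 applies with $\chi=C\Delta^2/(L(K-1))$. By continuity, it applies with $2\chi$ in a neighborhood. ∎

**Proof of Theorem 5(b).** For almost every $P$, all entries are positive and each mood has a unique best arm. Since $q<m$, we may also assume that $W_j$ lies outside the column space of $P_k$ whenever $j\ne k$.

Let $k$ be best in mood 1, and consider the interior mixtures at which $k$ is uniquely best. Some mood strictly prefers another arm, so this set has a boundary point $a^\circ$ in the interior of the simplex. There, some arm $j$ ties with $k$.

Choose $u$ with $uP_k=0$ and $uW_j>0$. Then $u\mathbf 1=uW_k=0$. Scale $u$ so that $a^\circ+u$ is interior. At $a^\circ+u$, arm $j$ strictly beats $k$.

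Ties lie on finitely many hyperplanes. We can therefore find a small ball $O$ near $a^\circ$ such that, for every $a$ in its closure, $k$ is uniquely best at $a$ and another arm is uniquely best at the mixture $a+u$. The gaps on $O$ and at the anchors are bounded below in terms of $P$ alone.

For each of the $L-m$ non-anchor contexts, form an alternative by replacing its row $a$ with $a+u$. This preserves $P$, separability and the laws of all optimal pairs. Each pair is changed by at most one alternative, with divergence bounded by a constant $C_P$. Lemma 7 with $\chi=C_P/(L-m)$ completes the proof. ∎
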